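\documentclass{siamart171218}
\usepackage{amsmath,amsfonts,mathrsfs,enumerate}
\DeclareMathOperator{\conv}{conv}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\headers{Optimal rates of asynchronous bipartite tracking}{}
\title{Optimal rates of asynchronous bipartite tracking from aggregated relative signals over switching signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of sub-stochastic and super-stochastic matrices yield sufficient conditions for bipartite tracking of multi-agent systems (MASs). This paper asks how far such conditions can be improved by changing the controller. Each discrete-time linear follower receives one weighted sum of relative outputs at least once every $h$ steps. The followers form clusters of arbitrary size. The total weights between clusters are fixed by a sub-stochastic matrix of spectral radius $r\in(0,1)$, while their division among the links switches and is unknown. In the first part, we construct finite networks on which a lower bound for the tracking error holds for every deterministic controller using these signals, even a nonlinear and centralized one. For scalar outputs of relative degree one, linear distributed protocols match the bound. The optimal rate is $\inf\{\gamma\mid r\mathcal L_h(\gamma)<1\}$, where $\mathcal L_h$ is an $\ell_1$ prediction constant of the leader. In the second part, the rate is evaluated in three settings. With full-state signals and an input matrix of full row rank, it is $\rho(A)r^{1/h}$. For double integrators driven by a fixed combination of relative position and velocity, the optimal decay exponent is asymptotic to $(1-r)/(4.591\ldots h)$ as $r\to1$. In this limit it is at most $1.49$ times the exponent of the suitably tuned protocol of Shi, Zheng, Shao and Cheng. For $h=1$ and an observable scalar output of relative degree one, tracking at a uniform exponential rate is possible if and only if $r(l(\chi)-1)<1$, where $l(\chi)$ is the reduced length of the unstable factor of the characteristic polynomial.
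\end{abstract}

\section{Introduction}\label{s:1}

In a signed network, the agents cooperate along positive edges and compete along negative ones. If the network is structurally balanced, the agents fall into two camps \cite{Altafini}. Bipartite tracking requires one camp to follow a leader and the other to follow its mirror image. Shi \emph{et al.}~\cite{Shi} studied this problem under asynchronous clocks and switching topologies. They bounded the error dynamics by nonnegative matrices whose row sums may exceed one, called super-stochastic matrices, and showed that suitable products of them converge. In this way they treated a leader with constant velocity \cite[Theorems 5.5 and 8.4]{Shi} and a strictly unstable leader \cite[Theorem 6.2]{Shi}. Their conditions on the gains and on the instability are sufficient ones, and they deteriorate exponentially with the longest gap $h$ between communications.

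For a fixed topology, the limits of linear protocols are well understood. You and Xie \cite{YouXie} characterized consensusability of single-input agents on undirected graphs by the Mahler measure, the product of the moduli of the unstable eigenvalues. Gu \emph{et al.}~\cite{Gu} treated dynamic protocols, and Hengster-Movric \emph{et al.}~\cite{HM} treated digraphs. For switching topologies, Zhang \emph{et al.}~\cite{Zhang} gave a small-gain condition for agents with eigenvalues on the unit circle. Chen \emph{et al.}~\cite{Chen} recently gave a sufficient bound on the instability for continuous-time agents on jointly connected undirected graphs. Angeli and Bliman \cite{Angeli} found tight rates for first-order averaging. F\"ugger \emph{et al.}~\cite{Fugger} proved lower bounds for arbitrary consensus algorithms in dynamic networks, where the agents have no dynamics of their own and receive individual messages.

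The closest ideas come from robust control. Dahleh and Pearson \cite{DP} solved the $\ell_1$-optimal control problem by duality. Dahleh and Ohta \cite{DO} and Khammash and Pearson \cite{KP} showed that $\ell_1$ small-gain conditions are necessary for a given linear loop, when the perturbation is time-varying and has memory. Shamma and Dahleh \cite{SD,DS} examined time-varying and nonlinear compensation in that framework. A switching network is a much more restricted uncertainty, since it is memoryless and nonnegative and can only mix outputs that the agents have actually produced. We know of no earlier exact limit for tracking a dynamic leader over such networks that is valid for arbitrary controllers.

The purpose of this paper is to find that limit. The protocols (5.3), (6.2) and (8.17) of \cite{Shi} use the network only through one aggregated relative signal per follower. We keep these signals and allow any deterministic processing of them. The networks are the \emph{expansions} of a given digraph: each follower is replaced by a cluster, and each weight is divided among the links to a cluster in an unknown, time-varying way. Let $r\in(0,1)$ be the spectral radius of the normalized follower weights. The contributions are as follows.
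\begin{enumerate}[I)]
\item We prove a lower bound for every deterministic controller, including one that pools the signals of all followers (Theorem~\ref{t:lower}). It holds at every instant on a finite network. The size of that network depends on the rate being excluded, but not on the controller.
\item For a scalar output of relative degree one, we determine the optimal rate of the output error for every $h$ (Theorem~\ref{t:main}). Linear distributed protocols approach it arbitrarily closely. Thus nonlinearity, adaptation and centralization do not improve the worst-case rate.
\item We evaluate the optimum in the settings of \cite{Shi}. For full-state signals and an input matrix of full row rank, their protocol approaches the optimum $\rho(A)r^{1/h}$ as its gain tends to the upper limit (Theorem~\ref{t:state}). For an active second-order leader and $r\to1$, no processing of their signal improves the decay exponent of their tuned protocol by more than a factor $1.49$ (Theorem~\ref{t:second}). For synchronous clocks and observable scalar outputs of relative degree one, the role of the Mahler measure is taken by the reduced length of Dubickas and Schinzel \cite{Dubickas,Schinzel} (Theorem~\ref{t:length}).
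\end{enumerate}
The lower bounds do not apply to a single fixed digraph, or to followers that measure their absolute states or their neighbors one by one.

Section~\ref{s:2} gives the model and auxiliary results. Sections~\ref{s:3} and \ref{s:4} establish the lower bound and the optimal rate. Sections~\ref{s:5}--\ref{s:7} contain the three applications, and Section~\ref{s:8} concludes.

\section{Preliminaries}\label{s:2}

\subsection{Notations}
We write $\mathbb N=\{0,1,\ldots\}$, $\rho(\cdot)$ for the spectral radius and $\conv$ for the convex hull. Unless another norm is specified, $\|\cdot\|$ is Euclidean. A subset of an interval of integers is \emph{$h$-dense} in it if it meets every block of $h$ consecutive integers of the interval. When no interval is named, the positive integers are meant. For $A\in\mathbb R^{p\times p}$ and $\gamma>0$, let $E_\gamma$ be the real spectral subspace of the eigenvalues of modulus at least $\gamma$. Negative powers of $A$ are taken on an invariant subspace where $A$ is invertible.

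\subsection{Signed digraph and its expansions}
Fix a signed \emph{base digraph} without self-loops, with a leader $0$ and followers $1,\ldots,m$. As in \cite{Shi}, we assume:
\begin{enumerate}
\item[\textbf{C1}.] It is structurally balanced.
\item[\textbf{C2}.] Every follower is reachable from the leader.
\end{enumerate}
Let $f_{ab}\ge0$ be the absolute weight of the edge from $b$ to $a$. We divide by the weighted in-degrees, so that $\sum_{b=0}^mf_{ab}=1$. The matrix $F=[f_{ab}]_{a,b=1}^m$ is sub-stochastic, and $r=\rho(F)<1$ by \textbf{C2}. Throughout the paper we assume $r>0$, that is, the followers contain a directed cycle.

\begin{definition}\label{d:exp}
An \emph{expansion} has followers $1,\ldots,n$, partitioned into nonempty clusters $\mathscr C_1,\ldots,\mathscr C_m$, and $\mathscr C_0=\{0\}$. Put $\kappa_i=1$ if $i\in\mathscr C_a$ with $a$ in the leader's camp, and $\kappa_i=-1$ otherwise. At time $k$ the edge from $j$ to $i$ has signed weight $\kappa_i\kappa_jw_{ij}(k)$. The weights are \emph{admissible} if $w_{ij}(k)\ge0$ and
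\begin{equation}\label{e:adm}
\sum_{j\in\mathscr C_b}w_{ij}(k)=f_{ab},\qquad i\in\mathscr C_a,\quad 1\le a\le m,\quad 0\le b\le m,\quad k\in\mathbb N.
\end{equation}
\end{definition}

Every expansion satisfies \textbf{C1} and \textbf{C2} at every instant. The base digraph is the expansion whose clusters are singletons.

For $r'\in(r,1)$, the vector $\pi'=\sum_{l\ge0}(F/r')^l\mathbf 1$ satisfies $\pi'\ge\mathbf 1$ and $F\pi'\le r'\pi'$. With $\varpi_i=\pi'_a$ for $i\in\mathscr C_a$, all admissible weights therefore satisfy
\begin{equation}\label{e:weight}
\sum_{j=1}^nw_{ij}(k)\varpi_j\le r'\varpi_i .
\end{equation}

\subsection{Asynchronous setting and controllers}
The agents obey
\begin{equation}\label{e:sys}
x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+Bu_i(k),\quad i=1,\ldots,n,
\end{equation}
with output matrix $C\in\mathbb R^{d\times p}$. Follower $i$ has a \emph{clock} $\mathscr T_i$, which is an $h$-dense subset of $\mathbb N$ containing $0$. At each $k\in\mathscr T_i$ it receives the signal
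\[
\zeta_i(k)=\sum_{j=0}^nw_{ij}(k)\,C\big[\kappa_i\kappa_jx_j(k)-x_i(k)\big].
\]
The state and output tracking errors are $\tilde x_i=\kappa_ix_i-x_0$ and $e_i=C\tilde x_i$. Then
\begin{equation}\label{e:signal}
\kappa_i\zeta_i(k)=\sum_{j=1}^nw_{ij}(k)e_j(k)-e_i(k).
\end{equation}

A \emph{controller} is any sequence of maps that computes $u_1(k),\ldots,u_n(k)$ from all the signals $\zeta_j(l)$ with $l\in\mathscr T_j$ and $l\le k$. No regularity is required. The maps may depend on $A,B,C,F$, the clusters, the camps and the entire clocks, but not on the weights or the initial states. A \emph{linear distributed protocol} is one rule, shared by all followers, that computes $u_i(k)$ linearly from the signals of follower $i$. Its coefficients may depend on $k$ and on $\mathscr T_i\cap[0,k]$. We allow $u_i(k)\neq0$ for $k\notin\mathscr T_i$.

\begin{definition}\label{d:rate}
A controller \emph{achieves the rate} $\gamma>0$ if $\max_i\|e_i(k)\|=O(\gamma^k)$ for all initial states and all admissible weights. Let $\gamma_{\rm cen}$ be the infimum of the $\gamma$ such that, for every choice of clusters and clocks, some controller achieves $\gamma$. Let $\gamma_{\rm lin}$ be the infimum of the $\gamma$ achieved by one linear distributed protocol for all clusters and clocks.
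\end{definition}

Clearly $\gamma_{\rm cen}\le\gamma_{\rm lin}$. We call $\ln(1/\gamma)$ the \emph{decay exponent} of the rate $\gamma$.

\subsection{Some results about the prediction constant}
In this subsection $d=1$. Let $\mathcal Q_\gamma$ be the space of the sequences $q(k)=CA^kx$, $k\in\mathbb Z$, with $x\in E_\gamma$. It is finite-dimensional and invariant under shifts.

\begin{definition}\label{d:L}
A sequence $q\in\mathcal Q_\gamma$ is \emph{$\gamma$-small} if $\{j\ge1\mid\gamma^j|q(-j)|\le1\}$ is $h$-dense. The \emph{prediction constant} is
\[
\mathcal L_h(\gamma)=\sup\{|q(0)|\mid q\in\mathcal Q_\gamma\text{ is $\gamma$-small}\}\in[0,\infty].
\]
We put $\gamma^*=\inf\{\gamma>0\mid r\mathcal L_h(\gamma)<1\}$.
\end{definition}

If $\gamma<\gamma'$ and $q$ is $\gamma'$-small, then $(\gamma'/\gamma)q$ is $\gamma$-small. Hence
\begin{equation}\label{e:mono}
\mathcal L_h(\gamma)\ge(\gamma'/\gamma)\,\mathcal L_h(\gamma').
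\end{equation}
Also $\mathcal L_h(\gamma)=0$ for $\gamma>\rho(A)$. It follows that $r\mathcal L_h(\gamma)<1$ for $\gamma>\gamma^*$, and that $r\mathcal L_h(\gamma)>1$ for $\gamma<\gamma^*$.

The next lemma is the duality of optimal recovery \cite{MR}, made uniform over the clocks.

\begin{lemma}\label{l:pred}
Let $\mathcal L_h(\gamma)<L<\infty$. There is $N\ge h$ such that every $h$-dense subset $S$ of $\{1,\ldots,N\}$ has real coefficients $t^S_j$ with
\begin{equation}\label{e:pred}
q(0)=\sum_{j\in S}t_j^Sq(-j)\quad\text{for all }q\in\mathcal Q_\gamma,\qquad\sum_{j\in S}|t_j^S|\gamma^{-j}\le L .
\end{equation}
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, it is enough to find $N$ such that $|q(0)|\le L\max_{j\in S}\gamma^j|q(-j)|$ for all such $S$ and all $q\in\mathcal Q_\gamma$. Suppose that for every $N\ge h$ this fails for some pair $S_N,q_N$. Normalize $q_N$ in a fixed norm of $\mathcal Q_\gamma$. Along a subsequence, $q_N\to q\ne0$, and the indicator of $S_N$ converges pointwise to that of an $h$-dense set $S$. Then
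\[
|q(0)|\ge L\gamma^j|q(-j)|,\qquad j\in S .
\]
If $q(0)\ne0$, then $Lq/|q(0)|$ is $\gamma$-small, which contradicts $\mathcal L_h(\gamma)<L$.

If $q(0)=0$, then $q$ vanishes on $-S$. Since $q\neq0$ satisfies a linear recurrence, $q(-j_0)\ne0$ for some $j_0\ge1$. Every multiple of the shifted sequence $q(\cdot-j_0)$ is then $\gamma$-small. This gives $\mathcal L_h(\gamma)=\infty$, again a contradiction.
\end{proof}

\subsection{A spreading lemma}
Tverberg's theorem \cite{Tverberg} states that any $(d+1)(v-1)+1$ points of $\mathbb R^d$ can be partitioned into $v$ parts whose convex hulls have a common point.

\begin{lemma}\label{l:spread}
Let $X=-X\subset\mathbb R^p$ be finite and nonempty, $V=\conv(CX)$, and $g=(d+1)(|X|-1)+1$. For any $z_1,\ldots,z_g\in\mathbb R^d$ and $s\ge0$, there are $x^1,\ldots,x^g\in X$ and $c\in\mathbb R^d$ such that
\[
c+(1-\varepsilon)sV\subseteq\conv\{z_l+sCx^l+y_l\mid l=1,\ldots,g\}
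\]
for all $\varepsilon\in[0,1)$ and all $y_1,\ldots,y_g\in\varepsilon sV$. If $d=1$ and $X=\{\pm x\}$, one may take $g=2$ and $c=(z_1+z_2)/2$.
\end{lemma}

\begin{proof}
Take a Tverberg partition with parts labelled by $X$ and common point $c$. Let $x^l$ be the label of the part containing $z_l$. Then $\conv\{z_l+sCx^l\}$ contains $c+sCx$ for every $x\in X$, and so it contains $c+sV$. In the scalar case, the same inclusion follows by adding $s|Cx|$ to the larger point and subtracting it from the smaller. Since $V=-V$, adding the $y_l$ lowers the support function of the hull by at most the support function of $\varepsilon sV$.
\end{proof}

\section*{Part I}
Sections~\ref{s:3} and \ref{s:4} treat the general system \eqref{e:sys}. We first construct networks that are hard for all controllers, and then a linear protocol that meets the resulting bound.

\section{A lower bound for arbitrary controllers}\label{s:3}

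The construction hides a sequence of free motions in the initial state of each follower. A hidden motion stays invisible while it is small, because a change of the weights cancels it in the follower's signal. By the time it becomes visible, it has spread one group of followers apart. That spread is then used to cancel the motions still hidden in the other groups.

\begin{theorem}\label{t:lower}
Let $\gamma>0$, and let $E$ be an $A$-invariant subspace on which all eigenvalues have modulus greater than $\gamma$. Let $X=-X\subset E$ be a finite set such that $CX$ spans $CE\ne\{0\}$. Let $\|\cdot\|_V$ be the norm on $CE$ with unit ball $V=\conv(CX)$, and put
\[
\delta_j=\max_{x\in X}\gamma^j\|CA^{-j}x\|_V,\qquad j\ge1 .
\]
Suppose that $\{j\mid\delta_j\le\theta\}$ is $h$-dense for some $\theta\in(0,r)$. Then there are finite clusters, clocks and a constant $c_0>0$ with the following property. For every controller there are initial states and admissible weights such that
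\begin{equation}\label{e:lower}
\max_i\|e_i(k)\|\ge c_0\gamma^k\qquad\text{for all }k\in\mathbb N .
\end{equation}
In particular $\gamma_{\rm cen}\ge\gamma$. If $d=1$ and $X=\{\pm x\}$, the edge sets are periodic and the nonzero weights have a positive lower bound, both independent of the controller.
\end{theorem}

\begin{proof}
\emph{\textbf{Step I. Clusters and clocks.}}
By the Perron--Frobenius theorem, $F\pi=r\pi$ for some nonzero $\pi\ge0$. The $\delta_j$ decay geometrically, so we can choose $N\ge1$ such that
\begin{equation}\label{e:N}
\varepsilon:=\sum_{j\ge N}\delta_j\le\theta,\qquad\theta+\varepsilon<r(1-\varepsilon).
\end{equation}
Put $G_0=\max\{1,\theta^{-1}\sum_{j\ge1}\delta_j\}$, and $G_t=\gamma^t$ for $t\ge1$.

Let each cluster $\mathscr C_a$, $a\ge1$, consist of $N$ groups of $g$ followers, with $g$ as in Lemma~\ref{l:spread}. Number the groups $0,\ldots,N-1$. Group $\nu$ is \emph{active} at the instants $t\in\mathbb N$ with $t\equiv\nu\pmod N$. Let $\mathscr S_i$ be the set of active instants of follower $i$, and let $t_i(k)$ be its least element strictly greater than $k$. Define
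\[
\mathscr T_i=\{0\}\cup\{k\in\mathbb N\mid\delta_{t_i(k)-k}\le\theta\}.
\]
Since $\delta_N\le\theta$, we have $\mathscr S_i\subseteq\mathscr T_i$. On a block of $h$ consecutive instants that avoids $\mathscr S_i$, the number $t_i(k)-k$ runs through $h$ consecutive positive integers. Hence $\mathscr T_i$ is $h$-dense.

\emph{\textbf{Step II. Signals.}}
Fix a controller. We define signals $\hat\zeta_i(k)$ and vectors $x_{i,t}\in X$, $t\in\mathscr S_i$, by induction on time. Suppose they are known before time $k$. Fed with these signals, the controller determines $u_i(l)$ for all $l<k$. For $i\in\mathscr C_a$ put
\[
z_i(k)=\kappa_iC\sum_{l<k}A^{k-1-l}Bu_i(l)+\pi_a\sum_{t\in\mathscr S_i,\ t<k}G_tCA^{k-t}x_{i,t}.
\]
In each cluster $\mathscr C_a$, apply Lemma~\ref{l:spread} with $s=\pi_aG_k$ to the points $z_i(k)$ of the group active at $k$. This gives vectors $x_{i,k}$ for that group and a point $c_a(k)$. Put $\hat e_i(k)=z_i(k)+\pi_aG_kCx_{i,k}$ if $i$ is active at $k$, and $\hat e_i(k)=z_i(k)$ otherwise. For $i\in\mathscr C_a$ with $k\in\mathscr T_i$, define
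\begin{equation}\label{e:fake}
\kappa_i\hat\zeta_i(k)=\sum_{b=1}^mf_{ab}c_b(k)-\hat e_i(k).
\end{equation}
This completes the induction and fixes all the inputs.

\emph{\textbf{Step III. Initial states.}}
Set
\[
x_0(0)=0,\qquad x_i(0)=\kappa_i\pi_a\sum_{t\in\mathscr S_i}G_tA^{-t}x_{i,t},\quad i\in\mathscr C_a .
\]
The series converges because $\gamma A^{-1}$ has spectral radius less than one on $E$. Apply the inputs of Step II to \eqref{e:sys} from these states. The errors are
\begin{equation}\label{e:split}
e_i(k)=\hat e_i(k)+\pi_aR_i(k),\qquad R_i(k)=\sum_{t\in\mathscr S_i,\ t>k}G_tCA^{k-t}x_{i,t},
\end{equation}
and $\|R_i(k)\|_V\le\gamma^k\sum_{t\in\mathscr S_i,\,t>k}\delta_{t-k}$. In this sum every term but the first has $t-k>N$. The first has $t-k=N$ when $k\in\mathscr S_i$. Using the definition of $\mathscr T_i$ for $k\ge1$ and that of $G_0$ for $k=0$, we get
\begin{equation}\label{e:R}
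\|R_i(k)\|_V\le\varepsilon G_k\quad(k\in\mathscr S_i),\qquad\|R_i(k)\|_V\le(\theta+\varepsilon)G_k\quad(k\in\mathscr T_i).
\end{equation}
The first bound and Lemma~\ref{l:spread} give, for each $b\ge1$,
\begin{equation}\label{e:hull}
c_b(k)+(1-\varepsilon)\pi_bG_kV\subseteq\conv\{e_j(k)\mid j\in\mathscr C_b\text{ is active at }k\}.
\end{equation}

\emph{\textbf{Step IV. Weights.}}
Let $i\in\mathscr C_a$ and $k\in\mathscr T_i$. By \eqref{e:N} and \eqref{e:R}, the point $c_b(k)+\pi_bR_i(k)/r$ lies in the left side of \eqref{e:hull}. So it is a convex combination of the errors of the active group of $\mathscr C_b$. On that group, let $w_{ij}(k)$ be $f_{ab}$ times the coefficients of this combination. Let $w_{ij}(k)=0$ on the rest of $\mathscr C_b$, and $w_{i0}(k)=f_{a0}$. For $k\notin\mathscr T_i$, divide $f_{ab}$ equally over the active group. These weights are admissible, and there are no self-loops because $f_{aa}=0$. For $k\in\mathscr T_i$, the identity $F\pi=r\pi$ and \eqref{e:split} give
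\[
\sum_{j=1}^nw_{ij}(k)e_j(k)-e_i(k)=\sum_{b=1}^mf_{ab}c_b(k)+\pi_aR_i(k)-e_i(k)=\kappa_i\hat\zeta_i(k).
\]
By \eqref{e:signal}, the true signals equal the prescribed ones. Induction on $k$ now shows that the trajectory of Step III is the closed-loop trajectory for these weights and initial states.

Choose $b$ with $\pi_b>0$ and a nonzero $v\in V$. The hull in \eqref{e:hull} contains both points $c_b(k)\pm(1-\varepsilon)\pi_bG_kv$. Therefore
\begin{equation}\label{e:dir}
\max_j|v^Te_j(k)|\ge(1-\varepsilon)\pi_b\|v\|^2\gamma^k,
\end{equation}
which proves \eqref{e:lower}.

\emph{\textbf{Step V. The scalar case.}}
Let $d=1$, $X=\{\pm x\}$ and $g=2$. If $\pi_b=0$, both coefficients in Step IV can be taken to be $1/2$. Otherwise, measure from $c_b(k)$ in the unit $\pi_bG_k|Cx|$. The two active errors are within $\varepsilon$ of $D$ and $-D$, for some $D\ge1$. The point to be represented has modulus at most $\theta'=(\theta+\varepsilon)/r<1-\varepsilon$. Hence both coefficients are at least
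\[
\frac{D-\varepsilon-\theta'}{2D+2\varepsilon}\ge\frac{1-\varepsilon-\theta'}{2+2\varepsilon}>0 .
\]
So whenever $f_{ab}>0$, each follower of $\mathscr C_a$ hears exactly the active pair of $\mathscr C_b$, with weights bounded away from zero.
\end{proof}

\begin{remark}\label{r:aux}
The bound persists if the followers also exchange a fixed finite number of auxiliary variables, computed from past signals, through the same weighted sums. To model this, append to $A$, $B$ and $C$ the diagonal blocks $0$, $I$ and $I$. The hypotheses of Theorem~\ref{t:lower} are unchanged, and \eqref{e:dir} concerns the original output. Only the group size $g$ increases, and the last assertion of the theorem is no longer claimed.
\end{remark}

\section{Bipartite tracking of asynchronous MASs with scalar signals}\label{s:4}

For a scalar output of relative degree one, the bound of Section~\ref{s:3} is exact.

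\begin{theorem}\label{t:main}
Let $d=1$ and $CB\ne0$. Then $\gamma_{\rm cen}=\gamma_{\rm lin}=\gamma^*$. More precisely:
\begin{enumerate}[1)]
\item For each $\gamma>\gamma^*$ there are a linear distributed protocol and a constant $K$ such that
\[
\max_i|e_i(k)|\le K\gamma^k\max_i\|\tilde x_i(0)\|
\]
for all clusters, clocks, admissible weights and initial states.
\item For each $\gamma\in(0,\gamma^*)$ there are finite clusters and clocks on which every controller satisfies \eqref{e:lower} for some initial states and admissible weights. The nonzero weights can be taken bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{\underline{Sufficiency}}:
Let $\gamma>\gamma^*$. Choose $L>\mathcal L_h(\gamma)$ and $r'\in(r,1)$ with $r'L<1$. Take $N$ and $t_j^S$ from Lemma~\ref{l:pred}. Follower $i$ computes its own forced response
\[
\xi_i(k+1)=A\xi_i(k)+Bu_i(k),\qquad\xi_i(0)=0,
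\]
and stores $\omega_i(k)=\zeta_i(k)+C\xi_i(k)$ for $k\in\mathscr T_i$. It applies zero input before time $N-1$. For $k\ge N$, the set $S=\{j\in\{1,\ldots,N\}\mid k-j\in\mathscr T_i\}$ is $h$-dense in $\{1,\ldots,N\}$. Since $CB\ne0$, the follower can choose $u_i(k-1)$ linearly so that
\begin{equation}\label{e:prot}
C\xi_i(k)=\sum_{j\in S}t_j^S\,\omega_i(k-j).
\end{equation}
This rule is causal, and it does not use $\kappa_i$.

Put $p_i(k)=CA^k\tilde x_i(0)$. Then $e_i=p_i+\kappa_iC\xi_i$, and \eqref{e:signal} gives $\kappa_i\omega_i=\sum_lw_{il}e_l-p_i$. Thus, for $k\ge N$,
\begin{equation}\label{e:rec}
e_i(k)=\sum_{j\in S}t_j^S\sum_{l=1}^nw_{il}(k-j)e_l(k-j)+\Big[p_i(k)-\sum_{j\in S}t_j^Sp_i(k-j)\Big].
\end{equation}
By \eqref{e:pred} and shift invariance, the component of $\tilde x_i(0)$ in $E_\gamma$ contributes nothing to the bracket. On the complementary spectral subspace, $A$ has spectral radius less than $\gamma$. So the bracket is at most $K_0\gamma^k\|\tilde x_i(0)\|$ in modulus, with $K_0$ independent of the network. Let $\phi(k)=\gamma^{-k}\max_i|e_i(k)|/\varpi_i$. From \eqref{e:weight} and \eqref{e:pred},
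\[
\phi(k)\le r'L\max_{1\le j\le N}\phi(k-j)+K_0\max_i\|\tilde x_i(0)\| .
\]
Since $r'L<1$, and $e_i(k)=p_i(k)$ for $k<N$, assertion 1) follows.

\emph{\underline{Necessity}}:
Let $\gamma<\gamma^*$. After increasing $\gamma$ slightly, we may assume that it is not the modulus of an eigenvalue of $A$. Since $r\mathcal L_h(\gamma)>1$, there is a $\gamma$-small sequence $q(k)=CA^kx$, $x\in E_\gamma$, with $r|q(0)|>1$. Take $E=E_\gamma$, $X=\{\pm x\}$ and $\theta=1/|q(0)|$. Then $\delta_j=\theta\gamma^j|q(-j)|$, and Theorem~\ref{t:lower} gives 2).
\end{proof}

\begin{corollary}\label{c:main}
Let $d=1$ and $CB\ne0$. Then $\gamma^*<1$ if and only if $r\mathcal L_h(1)<1$. If $r\mathcal L_h(1)>1$ and $A$ has no eigenvalue of modulus one, then $\gamma^*>1$. In that case there are finite clusters and clocks on which every controller has an exponentially divergent trajectory.
\end{corollary}

\begin{proof}
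If $\gamma^*<1$, then $r\mathcal L_h(1)<1$ by \eqref{e:mono}. Conversely, let $\mathcal L_h(1)<L<1/r$, and apply Lemma~\ref{l:pred} with $\gamma=1$. For $\gamma<1$ close to $1$ we have $E_\gamma=E_1$, so \eqref{e:pred} gives $\mathcal L_h(\gamma)\le L\gamma^{-N}<1/r$.

For the second claim, take a $1$-small $q$ with $r|q(0)|>1$. It decays geometrically backward in time, so there are $\gamma_0>1$ and $J$ with $E_{\gamma_0}=E_1$ and $\gamma_0^j|q(-j)|\le1$ for $j>J$. For $1<\gamma\le\gamma_0$, the sequence $\gamma^{-J}q$ is $\gamma$-small. Hence $r\mathcal L_h(\gamma)>1$ for some $\gamma>1$.
\end{proof}

\begin{remark}
Taking absolute values in \eqref{e:rec} produces a nonnegative recursion whose row sums may exceed one. This is a super-stochastic majorization of the kind used in \cite{Shi}. Theorem~\ref{t:main} shows that, for a well-chosen protocol, it loses nothing in the worst case.
\end{remark}

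\begin{remark}\label{r:state}
The lower bound for $e_i$ is also one for $\tilde x_i$, up to a constant. Conversely, for a single input,
\[
\tilde x_i(k+1)=Z\tilde x_i(k)+B(CB)^{-1}e_i(k+1),\qquad Z=A-B(CB)^{-1}CA .
\]
So the state errors also have the rate $\gamma$ whenever $\rho(Z)<\gamma$.
\end{remark}

\section*{Part II}
Sections~\ref{s:5}--\ref{s:7} evaluate the optimal rate in three settings and compare it with known protocols and conditions.

\section{Bipartite tracking of general linear MASs with full-state signals}\label{s:5}

Let $C=I$. When $B$ has full row rank, the protocol of \cite[Theorem 6.2]{Shi} is
\begin{equation}\label{e:shi}
u_i(k)=\psi B^T(BB^T)^{-1}A\,\zeta_i(k)\quad(k\in\mathscr T_i),\qquad u_i(k)=0\quad(k\notin\mathscr T_i),
\end{equation}
with $0<\psi<1$ in our normalization.

\begin{theorem}\label{t:state}
Let $C=I$ and $\rho(A)>0$. Suppose that $[B,AB,\ldots,A^{\nu-1}B]$ has full row rank. Then
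\begin{equation}\label{e:state}
\rho(A)\,r^{1/h}\le\gamma_{\rm cen}\le\gamma_{\rm lin}\le\rho(A)\,r^{1/(h+\nu-1)} .
\end{equation}
If $B$ has full row rank, then $\gamma_{\rm cen}=\gamma_{\rm lin}=\rho(A)r^{1/h}$. In that case \eqref{e:shi} with $0<\psi\le1$ achieves every rate greater than $\rho(A)\,(1-\psi(1-r))^{1/h}$.
\end{theorem}

\begin{proof}
\emph{\underline{Necessity}}:
Write $\rho=\rho(A)$ and let $0<\gamma<\rho r^{1/h}$. Let $E$ be a real invariant subspace of dimension one or two belonging to an eigenvalue of modulus $\rho$. Give it a Euclidean structure in which $A/\rho$ is an isometry. Choose $\sigma\in(0,1)$ with $\theta=(\gamma/\rho)^h/\sigma<r$. Let $X$ be a finite symmetric subset of the unit sphere of $E$ whose hull contains the ball of radius $\sigma$. Then $\delta_j\le(\gamma/\rho)^j/\sigma\le\theta$ for $j\ge h$, and Theorem~\ref{t:lower} applies.

\emph{\underline{Sufficiency}}:
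We use a weighted maximum norm, as is standard for asynchronous iterations \cite{BT}. Fix $r'\in(r,1)$, $\rho'>\rho$, and a norm on $\mathbb R^p$ for which $\|A\|\le\rho'$. Put $\phi(k)=\max_i\|\tilde x_i(k)\|/(\varpi_i\rho'^k)$.

Divide time into blocks of length $T=h+\nu-1$. In the block starting at $k_0$, follower $i$ has a first communication instant $k_i\le k_0+h-1$. It applies zero input at the first $h-1$ instants of the block. At the remaining $\nu$ instants it applies inputs, linear in $\zeta_i(k_i)$, whose total effect on $x_i(k_0+T)$ is $A^{k_0+T-k_i}\zeta_i(k_i)$. All agents move freely from $k_0$ to $k_i$, so
\[
\tilde x_i(k_0+T)=A^T\sum_{j=1}^nw_{ij}(k_i)\tilde x_j(k_0),
\]
where $A^T$ denotes the $T$th power. By \eqref{e:weight}, $\phi(k_0+T)\le r'\phi(k_0)$. Letting $r'\to r$ and $\rho'\to\rho$ proves \eqref{e:state}.

Under \eqref{e:shi}, we have $\tilde x_i(k+1)=A\tilde x_i(k)$ for $k\notin\mathscr T_i$, and
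\[
\tilde x_i(k+1)=A\Big[(1-\psi)\tilde x_i(k)+\psi\sum_{j=1}^nw_{ij}(k)\tilde x_j(k)\Big],\qquad k\in\mathscr T_i .
\]
Thus $\phi$ is nonincreasing. Once follower $i$ has communicated at or after time $k$, its term in $\phi$ stays at most $(1-\psi+\psi r')\phi(k)$. Hence $\phi(k+h)\le(1-\psi+\psi r')\phi(k)$, which gives the last assertion.
\end{proof}

\begin{remark}
Condition (6.5) of \cite{Shi} admits values of $\ln\rho(A)$ that are exponentially small in $h$. By Theorem~\ref{t:state}, the same protocol with $\psi$ close to $1$ tracks whenever $\ln\rho(A)<h^{-1}\ln(1/r)$. If the reverse strict inequality holds, every controller diverges on some expansion. The theorem also shows that full row rank of $B$ is not needed to track a strictly unstable leader, if the followers may act between communications.
\end{remark}

\section{Bipartite tracking of second-order MASs with an active leader}\label{s:6}

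Let the state consist of a position and a velocity, and let
\begin{equation}\label{e:second}
A=\begin{pmatrix}1&\tau\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\\tau\end{pmatrix},\qquad C=(1,\ \beta),\qquad\tau,\beta>0 .
\end{equation}
The protocols (5.3) and (8.17) of \cite{Shi} both take the form
\begin{equation}\label{e:shi2}
u_i(k)=\zeta_i(k)\quad(k\in\mathscr T_i),\qquad u_i(k)=0\quad(k\notin\mathscr T_i).
\end{equation}
Define
\[
\mu=\min_{u>0}\frac{1+e^u}{u}=3.5911\ldots,
\]
and let $u_0$ be the minimizer.

\begin{theorem}\label{t:second}
Consider system \eqref{e:second}, with any $h\ge1$ and $r\in(0,1)$.
\begin{enumerate}[1)]
\item For all $\tau,\beta>0$, the optimal rate $\gamma_{\rm cen}=\gamma_{\rm lin}=\gamma^*$ satisfies
\begin{equation}\label{e:rate2}
r\cdot\frac{1-r}{(1+\mu)h}\le\ln\frac1{\gamma^*}\le\frac1r\cdot\frac{1-r}{(1+\mu)h}.
\end{equation}
\item Let $r'\in(r,1)$, $\tau^2=(1-r')/(4h)$ and $\beta=1/\tau$. Under \eqref{e:shi2}, on every expansion and for all clocks, the position and velocity errors are $O((1-\sigma)^k)$ with
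\[
\sigma=\frac{1-r'}{(4+2\sqrt2)h}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{\textbf{The proof of 1).}}
We have $CB=\beta\tau\ne0$, so Theorem~\ref{t:main} applies. For $\gamma\le1$, the space $\mathcal Q_\gamma$ consists of all affine sequences. Write $\gamma=e^{-s/h}$ with $s>0$. We claim that
\begin{equation}\label{e:sand}
e^s(1+\mu s)\le\mathcal L_h(e^{-s/h})\le e^s(1+\mu se^s).
\end{equation}

For the left inequality, take $q(-j)=e^s[1-\mu s(j-h)/h]$. For $j\ge h$, put $u=s(j-h)/h$. Then $\gamma^j|q(-j)|=e^{-u}|1-\mu u|\le1$, because $0\le\mu u\le1+e^u$. So $q$ is $\gamma$-small, and $q(0)=e^s(1+\mu s)$.

For the right inequality, let $q$ be $\gamma$-small. Its $h$-dense set contains some $j\le h$, and some $l>j$ with $u:=s(l-j)/h\in[u_0,u_0+s)$. Since $q$ is affine,
\[
|q(0)|=\frac{|l\,q(-j)-j\,q(-l)|}{l-j}\le e^{sj/h}\Big(1+\frac{sj}h\cdot\frac{1+e^u}u\Big)\le e^s(1+\mu se^s).
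\]
This proves \eqref{e:sand}.

Both bounds in \eqref{e:sand} increase continuously from $1$. Therefore $s^*=h\ln(1/\gamma^*)$ is positive and satisfies
\[
e^{s^*}(1+\mu s^*)\le1/r\le e^{s^*}(1+\mu s^*e^{s^*}).
\]
The first inequality gives $1+(1+\mu)s^*\le1/r$ and $e^{s^*}\le1/r$. The second then gives $1-r\le\ln(1/r)\le s^*(1+\mu/r)\le s^*(1+\mu)/r$. These are the two bounds in \eqref{e:rate2}.

\emph{\textbf{The proof of 2).}}
Put $\epsilon=\tau/\beta=(1-r')/(4h)$ and $\gamma=1-\sigma$, and note that $\sigma=(2-\sqrt2)\epsilon$. Let $y_i$ be the position error, so that the velocity error is $(e_i-y_i)/\beta$. For $k\ge1$, let $l\ge k-h$ be the last element of $\mathscr T_i$ before $k$. Since $\beta\tau=1$,
\begin{align*}
y_i(k)&=(1-\epsilon)y_i(k-1)+\epsilon e_i(k-1),\\
e_i(k)&=\sum_{j=1}^nw_{ij}(l)e_j(l)+\epsilon\sum_{t=l}^{k-1}\big(e_i(t)-y_i(t)\big).
\end{align*}
We show by induction that $|e_i(k)|\le D\varpi_i\gamma^k$ and $|y_i(k)|\le(1+\sqrt2)D\varpi_i\gamma^k$, where $D$ is chosen so that this holds at $k=0$. The step for $y_i$ follows from $(1-\epsilon)(1+\sqrt2)+\epsilon=(1+\sqrt2)\gamma$. For $e_i$, inequality \eqref{e:weight} gives
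\[
|e_i(k)|\le D\varpi_i\gamma^{k-h}\big[r'+(2+\sqrt2)h\epsilon\big]=D\varpi_i\gamma^{k-h}(1-h\sigma)\le D\varpi_i\gamma^k ,
\]
where the last step is Bernoulli's inequality.
\end{proof}

\begin{remark}
As $r\to1$, the ratio of the two exponents in Theorem~\ref{t:second} can be brought arbitrarily close to $(4+2\sqrt2)/(1+\mu)<1.49$, uniformly in $h$. This is the most that memory, nonlinearity and centralization together can gain over the tuned protocol \eqref{e:shi2}. Since $\rho(Z)=|1-\tau/\beta|$, Remark~\ref{r:state} shows that $\gamma^*$ is also the optimal rate of the state errors when $|1-\tau/\beta|\le\gamma^*$.
\end{remark}

\begin{example}
Let $r=0.99$ and $h=5$. The tuned protocol \eqref{e:shi2} guarantees a decay exponent of $2.9\times10^{-4}$. The best exponent of any controller using the same signal lies between $4.31\times10^{-4}$ and $4.41\times10^{-4}$. If the aggregated position and velocity are available separately, Theorem~\ref{t:state} with $\nu=2$ gives an exponent above $1.6\times10^{-3}$. Here the larger loss comes from merging the two signals.
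\end{example}

\section{Bipartite tracking of unstable MASs with synchronous clocks}\label{s:7}

Let $h=1$. Let $\chi(z)=\prod_{i=1}^{n_u}(z-\lambda_i)$, $n_u\ge1$, be the factor of the characteristic polynomial of $A$ that contains the eigenvalues of modulus at least one. The Mahler measure is $M=\prod_i|\lambda_i|$. The \emph{length} of a polynomial is the sum of the moduli of its coefficients. The \emph{reduced length} $l(\chi)$ is the infimum of the lengths of $\chi G$ over all monic real polynomials $G$ \cite{Dubickas,Schinzel}.

We use two known facts. For $\alpha_1,\ldots,\alpha_{n_u}$ in the open unit disk, let $\varphi(\alpha_1,\ldots,\alpha_{n_u})$ be the infimum of $\sum_{j\ge1}|a_j|$ over the series $\prod_i\alpha_i+\sum_{j\ge1}a_jz^j$ that vanish at the $\alpha_i$, counted with multiplicity. First, $\varphi\le\sqrt{en_u}$, by Sch\"affer's inequality \cite{Schaffer} and the formula of Gluskin, Meyer and Pajor \cite{GMP}. Second, $\varphi(\alpha,\ldots,\alpha)\ge c(\alpha)\sqrt{n_u}$ with $c(\alpha)>0$, for each fixed $\alpha\neq0$ \cite[Proposition 2]{SZ}.

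\begin{theorem}\label{t:length}
Let $h=d=1$ and $CB\ne0$, and let $(C,A)$ be observable.
\begin{enumerate}[1)]
\item $\mathcal L_1(1)=l(\chi)-1$. Hence $\gamma_{\rm cen}<1$ if and only if $r\,(l(\chi)-1)<1$.
\end{enumerate}
Suppose in addition that $A$ has no eigenvalue of modulus one.
\begin{enumerate}
\item[2)] If $rM<1$, one linear distributed protocol makes the output errors decay exponentially on every expansion with constant weights.
\item[3)] $l(\chi)-1\le\sqrt{en_u}\,M$. For each real $\lambda>1$ there is $c>0$ such that $l(\chi)-1\ge c\sqrt{n_u}\,M$ for $\chi=(z-\lambda)^{n_u}$ and all $n_u$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{\textbf{The proof of 1).}}
By observability, $\mathcal Q_1$ is the whole solution space of the recurrence with characteristic polynomial $\chi$. So $q(0)=\sum_{j=1}^Nt_jq(-j)$ holds on $\mathcal Q_1$ exactly when $\chi$ divides $z^N-\sum_jt_jz^{N-j}$. Every such identity gives $\mathcal L_1(1)\le\sum_j|t_j|$. Lemma~\ref{l:pred} gives identities with $\sum_j|t_j|$ arbitrarily close to $\mathcal L_1(1)$. This proves the formula, and the criterion follows from Corollary~\ref{c:main}.

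\emph{\textbf{The proof of 2).}}
This is the classical Mahler condition (cf.\ \cite{YouXie,Gu,HM}), and we include the argument for the present model. Let $b(z)$ be the real Blaschke product with zeros $1/\lambda_i$ and $b(0)=1/M$. Put
\[
T(z)=M\,\frac{1-Mb(z)}{M-b(z)}=\sum_{j\ge1}t_jz^j,\qquad\text{so that}\qquad1-T=\frac{(M^2-1)\,b}{M-b}.
\]
On the closed unit disk, $T$ is analytic and $|T|\le M$. Replace \eqref{e:prot} by $C\xi_i(k)=\sum_{j=1}^kt_j\omega_i(k-j)$ for $k\ge1$. Let $W=[w_{ij}]_{i,j=1}^n$. By \eqref{e:adm}, $\|W^k\|_\infty=\|F^k\|_\infty$, so $\rho(W)=r$. The generating functions of the vectors $(e_i(k))_i$ and $(p_i(k))_i$ satisfy
\[
(I-T(z)W)\,\mathbf e(z)=(1-T(z))\,\mathbf p(z).
\]
The zeros of $1-T$ cancel the poles of $\mathbf p$ in the closed disk, and $I-TW$ is invertible there because $rM<1$. So $\mathbf e$ is rational with no pole in the closed disk, and the errors decay exponentially.

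\emph{\textbf{The proof of 3).}}
For summable $(t_j)$, the series $1-\sum_jt_jz^j$ vanishes at the $1/\lambda_i$, with multiplicity, exactly when $q(0)=\sum_jt_jq(-j)$ on $\mathcal Q_1$. As in 1), the infimum of $\sum_j|t_j|$ under this constraint is $\mathcal L_1(1)$. Thus $\mathcal L_1(1)=M\varphi(1/\lambda_1,\ldots,1/\lambda_{n_u})$, and the two cited facts apply.
\end{proof}

\begin{example}
Let
\[
A=\begin{pmatrix}2&1\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=(2,\ 1).
\]
Here $M=4$, and the matrix $Z$ of Remark~\ref{r:state} is nilpotent. The identity $(z-2)^2(z+1)=z^3-3z^2+4$ gives $\mathcal L_1(1)\le7$. The sequence $q(k)=(7+5k)2^k$ is $1$-small, so $\mathcal L_1(1)=7$.

Let the base digraph have two followers in opposite camps. Each hears the other with absolute weight $1/5$ and the leader with absolute weight $4/5$. Then $r=1/5$ and $rM<1$, so one linear protocol tracks on every expansion with constant weights.

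Now apply Theorem~\ref{t:lower} to $q$, with $\gamma=1$, $\theta=1/7$ and $N=8$. We have $\varepsilon=19/448$ and $\theta+\varepsilon=83/448<429/2240=r(1-\varepsilon)$. The inequalities in \eqref{e:N} are strict, so the hypotheses persist for some $\gamma>1$ with a slightly larger $\theta$. Thus, on a switching network of $2\cdot8\cdot2=32$ followers, every controller has an exponentially divergent trajectory.
\end{example}

\section{Conclusion}\label{s:8}

We have proved a lower bound for bipartite tracking over switching expansions of a signed digraph. It is valid for all deterministic controllers that use aggregated relative signals. Linear distributed protocols match it for scalar outputs of relative degree one, and for full-state signals with an input matrix of full row rank. In these settings the protocols of Shi \emph{et al.} are much better than their published conditions suggest, and little or nothing is left for other controllers to gain.

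Three questions remain open. The bounds in \eqref{e:state} do not meet when $\nu>1$. Our lower bound does not cover randomized controllers. Finally, the hard networks grow as the excluded rate approaches the optimum, and we have not determined the optimal rate for a prescribed number of followers.

\begin{thebibliography}{99}
\bibitem{Altafini} C. Altafini, \emph{Consensus problems on networks with antagonistic interactions}, IEEE Trans. Automat. Control, 58 (2013), pp. 935--946.
\bibitem{Angeli} D. Angeli and P.-A. Bliman, \emph{Tight estimates for convergence of some non-stationary consensus algorithms}, arXiv:0706.0630, 2007.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}, Prentice Hall, 1989.
\bibitem{Chen} Y. Chen, T. Liu, and J. Huang, \emph{Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems}, arXiv:2602.07975, 2026.
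\bibitem{DO} M. A. Dahleh and Y. Ohta, \emph{A necessary and sufficient condition for robust BIBO stability}, Systems Control Lett., 11 (1988), pp. 271--275.
\bibitem{DP} M. A. Dahleh and J. B. Pearson, \emph{$\ell^1$-optimal feedback controllers for MIMO discrete-time systems}, IEEE Trans. Automat. Control, 32 (1987), pp. 314--322.
\bibitem{DS} M. A. Dahleh and J. S. Shamma, \emph{Rejection of persistent bounded disturbances: Nonlinear controllers}, Systems Control Lett., 18 (1992), pp. 245--252.
\bibitem{Dubickas} A. Dubickas, \emph{Arithmetical properties of powers of algebraic numbers}, Bull. London Math. Soc., 38 (2006), pp. 70--80.
\bibitem{Fugger} M. F\"ugger, T. Nowak, and M. Schwarz, \emph{Tight bounds for asymptotic and approximate consensus}, J. ACM, 68 (2021); arXiv:1705.02898.
\bibitem{GMP} E. Gluskin, M. Meyer, and A. Pajor, \emph{Zeros of analytic functions and norms of inverse matrices}, Israel J. Math., 87 (1994), pp. 225--242.
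\bibitem{Gu} G. Gu, L. Marinovici, and F. L. Lewis, \emph{Consensusability of discrete-time dynamic multiagent systems}, IEEE Trans. Automat. Control, 57 (2012), pp. 2085--2089.
\bibitem{HM} K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, \emph{Synchronization of discrete-time multi-agent systems on graphs using Riccati design}, Automatica, 49 (2013), pp. 414--423.
\bibitem{KP} M. Khammash and J. B. Pearson, \emph{Performance robustness of discrete-time systems with structured uncertainty}, IEEE Trans. Automat. Control, 36 (1991), pp. 398--412.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin, \emph{A survey of optimal recovery}, in Optimal Estimation in Approximation Theory, Plenum, 1977, pp. 1--54.
\bibitem{Schaffer} J. J. Sch\"affer, \emph{Norms and determinants of linear mappings}, Math. Z., 118 (1970), pp. 331--339.
\bibitem{Schinzel} A. Schinzel, \emph{On the reduced length of a polynomial with real coefficients}, Funct. Approx. Comment. Math., 35 (2006), pp. 271--306.
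\bibitem{SD} J. S. Shamma and M. A. Dahleh, \emph{Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization}, IEEE Trans. Automat. Control, 36 (1991), pp. 838--847.
\bibitem{Shi} L. Shi, W. X. Zheng, J. Shao, and Y. Cheng, \emph{Sub/super-stochastic matrix with applications to bipartite tracking control over signed networks}, arXiv:2004.01867, 2020.
\bibitem{SZ} O. Szehr and R. Zarouf, \emph{A constructive approach to Sch\"affer's conjecture}, arXiv:1705.10704, 2017.
\bibitem{Tverberg} H. Tverberg, \emph{A generalization of Radon's theorem}, J. London Math. Soc., 41 (1966), pp. 123--128.
\bibitem{YouXie} K. You and L. Xie, \emph{Network topology and communication data rate for consensusability of discrete-time multi-agent systems}, IEEE Trans. Automat. Control, 56 (2011), pp. 2262--2275.
\bibitem{Zhang} J.-L. Zhang, X. Chen, and G. Gu, \emph{State consensus for discrete-time multi-agent systems over time-varying graphs}, arXiv:1710.03398, 2017.
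\end{thebibliography}

\end{document}
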